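# A short proof of the equivalence of three control relaxations under a Cesari-type growth condition

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A nonconvex control problem can be relaxed by Γ-regularization of its Lagrangian [6], by convex combinations of finitely many controls [2], or by Young measures [7]. Dikariev and Pickenhain [5] compare these constructions when the time domain and the control set may be unbounded. Related comparisons are given in [9, 12]. This note derives the equivalences from one elementary lemma.

**Definition 1.1** Two minimization problems are **equivalent** if to each admissible element of either problem one can assign an admissible element of the other whose objective value is not larger.

This is the notion used in [5]. Equivalent problems have the same infimum, and if one attains it, so does the other.

The problem to be relaxed is

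$$
\int_\Omega r(t,x(t),u(t))\,dt\to\text{Min},\qquad \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\quad x\in X. \tag{P}
$$

Throughout, $\Omega\subseteq\mathbb R$ is open, $U\subseteq\mathbb R^m$ is nonempty and closed, $f$ is an $\mathbb R^n$-valued Carathéodory function, and $r$ is a real-valued normal integrand. The set $X$ consists of the elements of the weighted Sobolev space $W^{1,n}_p(\Omega,\nu)$ with $x(t_0)=x_0$. We prove the following.

- The relaxations by Young measures and by convex combinations are equivalent, with no growth condition (Theorem 4.2). In [5] this is stated for Carathéodory integrands $r$.
- The Γ-regularization is equivalent to both (Theorem 3.4, Corollary 4.3) provided that, for a.e. $t$ and all $\xi$,

$$
\frac{r(t,\xi,v)}{1+|f(t,\xi,v)|}\to+\infty\qquad\text{as }|v|\to\infty,\ v\in U. \tag{S}
$$

Condition (S) is a pointwise form of Cesari's growth condition, see [4]. In [5] the second statement is asserted under a different hypothesis,

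$$
r(t,\xi,v)\ge\Psi(t,|v|), \tag{G}
$$

where $\Psi(t,\cdot)$ is convex, nondecreasing and l.s.c., and $\Psi(t,z)/z\to\infty$ as $z\to\infty$, locally uniformly in $t$. **Under (G) alone that assertion is false**, so it cannot be proved as printed. Section 5 gives counterexamples. The proof in [5] needs superlinear growth in the velocity, whereas (G) gives it only in the control. In the presence of (G), condition (S) is exactly the missing requirement (Remark 3.5).

The shortest earlier route we know uses two separate results. For the Γ-regularization it uses the closedness of the convex hull of a superlinear epigraph ([6, Ch. IX], [11, Cor. 3.47]) together with biconjugation. For Young measures it uses Richter's theorem [10], which is proved by reducing the dimension along supporting hyperplanes (see [1, 7], and [8] for a recent application). The argument of [5] follows this route and also invokes the Scorza-Dragoni theorem.

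Here Lemma 3.2 replaces both results. After division by the cost, the data form a compact set, and a single strict separation finishes the proof. The lemma applies to Young measures as well, because every such measure integrates some cost that grows fast enough. No reduction of dimension, closedness theorem for epigraphs, or normality of the regularized integrand is needed.

Lemmas 3.2 and 4.1 are known in substance; the contribution is the common short proof. Dividing by a dominating function is a familiar device in moment problems, and the weight in Lemma 4.1 is de la Vallée Poussin's construction. Lemma 2.3 is Carathéodory's elimination argument, and Lemma 3.3 is Filippov's selection argument.

## 2. Preliminaries

Let $\mathcal L$ and $\mathcal B$ denote the Lebesgue and Borel σ-algebras. We write $\langle\mu,h\rangle=\int h\,d\mu$. A **mixture** on a set $V$ is a probability measure $\sum_j\lambda_j\delta_{v_j}$ with finitely many atoms $v_j\in V$.

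The hypotheses on $f$ and $r$ mean that, after a change on a null set of times, both are $\mathcal L\otimes\mathcal B$-measurable, $f(t,\cdot,\cdot)$ is continuous, and $r(t,\cdot,\cdot)$ is l.s.c. When $x\in X$ is fixed, we abbreviate

$$
f_t(v)=f(t,x(t),v),\qquad r_t(v)=r(t,x(t),v).
$$

These functions are $\mathcal L\otimes\mathcal B$-measurable in $(t,v)$.

**Definition 2.1** The integrand of an objective is its **running cost**. An element is **admissible** if it satisfies the constraints and its running cost is measurable with integrable positive part.

Thus the objective value $-\infty$ is allowed. It cannot occur if $r\ge0$, as the proofs in [5] tacitly assume, or if $r$ has an integrable minorant depending only on $t$.

From convexity we use two facts in $\mathbb R^d$: the convex hull of a compact set is compact, and a point outside a compact convex set can be strictly separated from it. We also use the standard projection and selection theorem.

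**Theorem 2.2** ([3, Thms. III.22, III.23]) If $A\subseteq\Omega\times\mathbb R^k$ belongs to $\mathcal L\otimes\mathcal B$, then its projection $D$ onto $\Omega$ belongs to $\mathcal L$, and there is a measurable $w:D\to\mathbb R^k$ with $(t,w(t))\in A$ for all $t\in D$.

In particular, if $\varphi$ is $\mathcal L\otimes\mathcal B$-measurable and $B$ is a Borel set, then $t\mapsto\sup_{w\in B}\varphi(t,w)$ is measurable, since its strict superlevel sets are projections.

**Lemma 2.3** Let $h:V\to\mathbb R^n$ and $\rho:V\to\mathbb R$ be arbitrary functions. Every mixture on $V$ can be replaced by one with at most $n+1$ atoms, without changing the mean of $h$ or increasing the mean of $\rho$.

**Proof** Suppose there are more than $n+1$ atoms $v_j$, with weights $\lambda_j>0$. Choose $\alpha\ne0$ with $\sum_j\alpha_j(1,h(v_j))=0$, and choose its sign so that $\sum_j\alpha_j\rho(v_j)\ge0$. Some $\alpha_j$ is positive, because $\sum_j\alpha_j=0$. Put $\tau=\min\{\lambda_j/\alpha_j\mid\alpha_j>0\}$. The weights $\lambda_j-\tau\alpha_j$ define a mixture with fewer atoms, the same mean of $h$, and no larger mean of $\rho$. Repeat this step. □

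## 3. Equivalence of Γ-regularization and convex combinations

Put

$$
g(t,\xi,\eta)=\inf\{r(t,\xi,v)\mid v\in U,\ f(t,\xi,v)=\eta\},\qquad\inf\emptyset=+\infty,
$$

and let $g^{**}(t,\xi,\cdot)$ be the supremum of the affine minorants of $g(t,\xi,\cdot)$. The Γ-regularized problem is

$$
\int_\Omega g^{**}(t,x(t),\dot x(t))\,dt\to\text{Min},\qquad x\in X. \tag{PRG}
$$

With $E^n=\{\lambda\in[0,1]^{n+1}\mid\sum_i\lambda_i=1\}$, the relaxation by convex combinations is

$$
\begin{gathered}
\int_\Omega\sum_{i=1}^{n+1}\lambda_i(t)\,r_t(u_i(t))\,dt\to\text{Min},\qquad \dot x(t)=\sum_{i=1}^{n+1}\lambda_i(t)f_t(u_i(t))\ \text{ a.e.},\\
x\in X,\qquad(\lambda,u):\Omega\to E^n\times U^{n+1}\ \text{ measurable}.
\end{gathered}\tag{PRC}
$$

By the definition of $g$, the running cost of (PRG) is

$$
\gamma(t)=\sup\{a(\dot x(t))\mid a\text{ affine},\ a\circ f_t\le r_t\text{ on }U\}. \tag{3.1}
$$

**Lemma 3.1** For every $x\in X$ the function $\gamma$ is measurable.

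**Proof** For large $k\in\mathbb N$ let $H_k(t,q)=\sup\{q\cdot f_t(v)-r_t(v)\mid v\in U,\ |v|\le k\}$. This function is finite and convex in $q$, hence continuous in $q$. It is measurable in $t$ by Theorem 2.2, and so it is jointly measurable. By (3.1), $\gamma(t)=\sup_q\,[\,q\cdot\dot x(t)-\sup_kH_k(t,q)\,]$, and Theorem 2.2 applies again. □

The next lemma is the core of both equivalences.

**Lemma 3.2** Let $V\subseteq\mathbb R^k$ be nonempty and closed, $h:V\to\mathbb R^d$ continuous, and $\rho:V\to\mathbb R$ l.s.c., with

$$
\frac{\rho(v)}{1+|h(v)|}\to+\infty\qquad\text{as }|v|\to\infty,\ v\in V.
$$

Let $(\eta,z)\in\mathbb R^d\times\mathbb R$ satisfy

$$
a(\eta)\le z\quad\text{for every affine }a\text{ with }a\circ h\le\rho\text{ on }V. \tag{3.2}
$$

Then there is a mixture $\pi$ on $V$ with $\langle\pi,h\rangle=\eta$ and $\langle\pi,\rho\rangle\le z$.

**Proof** The function $\rho$ is bounded below. Adding one constant to both $\rho$ and $z$, we may assume $\rho\ge1$. Then (3.2) with $a\equiv1$ gives $z\ge1$. Consider

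$$
K=\{\,s\,(1,h(v))\mid v\in V,\ 0\le s\le1/\rho(v)\,\}\subset\mathbb R^{1+d}.
$$

This set contains $0$ and is compact. Indeed, take a sequence $s_j(1,h(v_j))$ in $K$. If $(v_j)$ is unbounded, a subsequence tends to $0$ by the growth assumption. Otherwise $(s_j,v_j)\to(s,v)$ along a subsequence, and $s\rho(v)\le1$ by lower semicontinuity.

Suppose that $(1,\eta)/z$ lies outside the compact convex set $\operatorname{co}K$. Since $0\in K$, strict separation gives a linear form $\ell$ with $\ell\le1$ on $K$ and $\ell(1,\eta)>z$. The choice $s=1/\rho(v)$ shows that $\ell(1,h(v))\le\rho(v)$ on $V$. Hence $a=\ell(1,\cdot)$ violates (3.2).

Therefore $(1,\eta)=z\sum_j\theta_js_j(1,h(v_j))$ with finitely many convex weights $\theta_j$ and with $0\le s_j\le1/\rho(v_j)$. Put $\pi=\sum_jz\theta_js_j\delta_{v_j}$. The first coordinate shows that $\pi$ has mass one, and the others give $\langle\pi,h\rangle=\eta$. Finally, $\langle\pi,\rho\rangle\le z\sum_j\theta_j=z$. □

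**Lemma 3.3** Let $x\in X$, and let $c:\Omega\to\mathbb R$ be measurable with integrable positive part. Suppose that for a.e. $t$ some mixture $\pi$ on $U$ satisfies $\langle\pi,f_t\rangle=\dot x(t)$ and $\langle\pi,r_t\rangle\le c(t)$. Then (PRC) has an admissible triple $(x,\lambda,u)$ whose running cost is at most $c$ a.e.

**Proof** The set

$$
\Big\{(t,\lambda,u)\in\Omega\times E^n\times U^{n+1}\ \Big|\ \sum_i\lambda_if_t(u_i)=\dot x(t),\ \ \sum_i\lambda_ir_t(u_i)\le c(t)\Big\}
$$

belongs to $\mathcal L\otimes\mathcal B$. By Lemma 2.3, with zero weights added if necessary, its projection contains almost every $t$. Take the selection given by Theorem 2.2 and extend it by a constant on the remaining null set. □

**Theorem 3.4**

a) If $(x,\lambda,u)$ is admissible for (PRC), then $x$ is admissible for (PRG), and its running cost is a.e. no larger. No growth condition is needed for this.

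b) Assume (S). If $x$ is admissible for (PRG), then some triple $(x,\lambda,u)$ is admissible for (PRC) and has the same running cost a.e.

In particular, (PRG) and (PRC) are equivalent under (S).

**Proof** a) For a.e. $t$ and every affine $a$ with $a\circ f_t\le r_t$ on $U$,

$$
a(\dot x(t))=\sum_i\lambda_i(t)\,a\big(f_t(u_i(t))\big)\le\sum_i\lambda_i(t)\,r_t(u_i(t)).
$$

The claim follows from (3.1) and Lemma 3.1.

b) For a.e. $t$ we have $\gamma(t)<\infty$ by admissibility, and $\gamma(t)>-\infty$ because (S) makes $r_t$ bounded below on $U$. By (3.1), Lemma 3.2 applies with $V=U$, $h=f_t$, $\rho=r_t$ and $(\eta,z)=(\dot x(t),\gamma(t))$. Lemma 3.3 then gives a triple with running cost at most $\gamma$. Equality follows from a). □

**Remark 3.5** Condition (S) is vacuous for bounded $U$. It follows from (G) whenever $|f(t,\xi,v)|\le C(t,\xi)(1+|v|)$, for instance for control-affine systems.

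More precisely, under (G), condition (S) holds if and only if $g(t,\xi,\eta)/|\eta|\to\infty$ as $|\eta|\to\infty$, for a.e. $t$ and all $\xi$. To see this, fix $(t,\xi)$. If $g$ is superlinear, then $r(v)\ge g(f(v))$ gives (S) along sequences with $|f(v)|\to\infty$, and (G) gives it along sequences with $f(v)$ bounded. Conversely, a large $\eta=f(v)$ forces $v$ to be large, so (S) makes $g$ superlinear.

Lemmas 3.1 and 3.2 of [5] apply results of [6] to $g$, and those results presuppose this superlinearity. Theorem 3.4 therefore covers every case in which that application is justified.

## 4. Equivalence of Young measures and convex combinations

A **generalized control** is a family $\mu=\{\mu_t\}$ such that $\mu_t$ is a Borel probability measure on $U$ for a.e. $t$, and $t\mapsto\langle\mu_t,\varphi(t,\cdot)\rangle$ is measurable for every $\varphi\in C_c(\Omega\times U)$. The corresponding relaxation is

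$$
\int_\Omega\langle\mu_t,r_t\rangle\,dt\to\text{Min},\qquad\dot x(t)=\langle\mu_t,f_t\rangle\ \text{ a.e.},\qquad x\in X, \tag{PRY}
$$

where $f_t$ and $r_t$ are required to be $\mu_t$-integrable for a.e. $t$.

We first deduce from Lemma 3.2 the case of Richter's theorem that we need.

**Lemma 4.1** Let $V\subseteq\mathbb R^k$ be closed, $\mu$ a Borel probability measure on $V$, and $h:V\to\mathbb R^d$ continuous and $\mu$-integrable. Then $\langle\pi,h\rangle=\langle\mu,h\rangle$ for some mixture $\pi$ on $V$.

**Proof** For $j\ge1$ choose $R_j\ge j$ with $\int_{|v|>R_j}(1+|h|)\,d\mu\le2^{-j}$, and put

$$
\rho(v)=(1+|h(v)|)\cdot\#\{j\mid R_j<|v|\}.
$$

Then $\rho$ is finite and l.s.c., $\rho/(1+|h|)\to\infty$ as $|v|\to\infty$, and $\langle\mu,\rho\rangle\le1$. If $a$ is affine and $a\circ h\le\rho$, integration gives $a(\langle\mu,h\rangle)\le1$. So Lemma 3.2 applies with $\eta=\langle\mu,h\rangle$ and $z=1$. □

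**Theorem 4.2** Under the standing assumptions of Section 1, and with no growth condition, (PRY) and (PRC) are equivalent. Both assignments preserve $x$ and do not increase the running cost a.e.

**Proof** If $(x,\lambda,u)$ is admissible for (PRC), then $\mu_t=\sum_i\lambda_i(t)\delta_{u_i(t)}$ is a generalized control, since $\sum_i\lambda_i(t)\varphi(t,u_i(t))$ is measurable for continuous $\varphi$. It gives the same velocity and the same running cost.

Conversely, let $(x,\mu)$ be admissible for (PRY), and put $c(t)=\langle\mu_t,r_t\rangle$. Fix $t$ outside a null set. The set $V=\{(v,s)\in U\times\mathbb R\mid s\ge r_t(v)\}$ is closed, and $h(v,s)=(f_t(v),s)$ is continuous on it. Apply Lemma 4.1 to the image of $\mu_t$ under $v\mapsto(v,r_t(v))$. This gives convex weights $\lambda_j$ and points $(v_j,s_j)\in V$ with

$$
\sum_j\lambda_jf_t(v_j)=\dot x(t),\qquad\sum_j\lambda_jr_t(v_j)\le\sum_j\lambda_js_j=c(t).
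$$

Lemma 3.3 completes the proof. □

Combining Theorems 3.4 and 4.2 gives the full statement.

**Corollary 4.3** Under the standing assumptions and (S), the problems (PRG), (PRC) and (PRY) are equivalent. They have the same admissible trajectories, the same infimum and the same optimal trajectories.

## 5. Examples

We show that (G) cannot replace (S). In both examples $\Omega=(0,\infty)$, $U=\mathbb R$ and $x(0)=0$, and the state space is defined by $\int_0^\infty(|x|^2+|\dot x|^2)e^{-t}\,dt<\infty$. The data are smooth, $r\ge0$, and (G) holds with $\Psi(t,z)=e^{-t}z^2$.

**Example 5.1** Let $n=1$ and

$$
f(t,\xi,v)=v^3,\qquad r(t,\xi,v)=e^{-t}\big(v^2+(\xi-t)^2\big).
$$

Then $g(t,\xi,\eta)=e^{-t}(|\eta|^{2/3}+(\xi-t)^2)$. Every affine minorant in $\eta$ is constant, so $g^{**}(t,\xi,\eta)=e^{-t}(\xi-t)^2$. Hence $x(t)=t$ has cost $0$ in (PRG).

A triple of cost $0$ in (PRC) would satisfy $x(t)=t$ and $\sum_i\lambda_iu_i^2=0$ a.e. The second equation forces $\dot x=\sum_i\lambda_iu_i^3=0$, which contradicts the first. So (PRG) and (PRC) are not equivalent, and Lemma 3.3 of [5] fails as stated.

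**Example 5.2** Even the infima can differ. Let $n=2$ and

$$
f(t,\xi,v)=(v^3,\ \xi_2+v^2),\qquad r(t,\xi,v)=e^{-t}\big(v^2+(\xi_1-t)^2\big).
$$

Take $x(t)=(t,0)$ in (PRG). If $a_0+q_1v^3+q_2v^2\le e^{-t}v^2$ for all $v$, then $q_1=0$ and $a_0\le0$. Since $\dot x=(1,0)$, formula (3.1) gives $\gamma=0$. The minimum of (PRG) is therefore $0$.

In (PRC) the state equation yields

$$
e^{-t}x_2(t)=\int_0^te^{-s}\sum_i\lambda_i(s)u_i(s)^2\,ds.
$$

If this were positive for some $t$, then $x_2$ would grow at least like a positive multiple of $e^t$ and would not belong to the state space. Hence $\sum_i\lambda_iu_i^2=0$ a.e., and $x\equiv0$. The minimum of (PRC), and by Theorem 4.2 that of (PRY), is $\int_0^\infty t^2e^{-t}\,dt=2$.
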